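# Optimization with Non-Differentiable Constraints: A Short Proof of the Proxy-Lagrangian Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter et al. (2018) showed that an approximate equilibrium of their proxy-Lagrangian game gives a nearly optimal and nearly feasible solution to a problem with non-convex, non-differentiable constraints. Their analysis compares the multiplier player with every stochastic matrix. We give a simpler proof that uses only $m+1$ matrices, where $m$ is the number of constraints. The regret bounds for $m$ of them are the feasibility claim itself. The remaining one gives optimality and the margin bound in a single inequality. This proves the theorem with the same constants under a weaker hypothesis. The $m+1$ regrets also form a vector orthogonal to the multipliers, so ordinary exponential weights achieves the hypothesis, with no matrix mirror descent or stationary distributions. As a by-product, the dependence on $m$ improves from $\sqrt{m\log m}$ to $\sqrt{\log m}$, which answers a question in the original paper.

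## 1 Introduction

Requirements on a classifier are often stated as proportions. For example, asking for 90% recall on a set $S$ of positive examples means imposing
$$
0.9-\frac1{|S|}\sum_{x\in S} I_{f(x;\theta)\ge 0}\le 0 .
$$
Training with $m\ge1$ such requirements is an instance of
$$
\min_{\theta\in\Theta}\ g_0(\theta)\qquad\text{s.t.}\quad g_i(\theta)\le 0\ \text{ for } i=1,\dots,m, \tag{1}
$$
in which the $g_i$ have no useful gradients.

### 1.1 The Proxy-Lagrangian Guarantee

Cotter et al. (2018) treat Equation 1 as a two-player game. One player chooses $\theta$ using tractable upper bounds $\tilde g_i\ge g_i$, called proxy constraints. The other chooses multipliers $\lambda$ using the true $g_i$.

Their main theorem is their Theorem 2, whose general form is their Theorem 4 together with their Lemma 7. It assumes small external regret for the first player and small swap regret for the second. It concludes that a reweighted mixture of the iterates nearly satisfies the true constraints and is nearly as good as the best proxy-feasible point. Their Lemmas 4 and 5 show how to achieve the assumptions. We use the numbering of the September 2018 arXiv version.

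### 1.2 Why Compete with Every Swap?

The multiplier player has $m+1$ actions, one for the objective and one per constraint. Swap regret covers all $(m+1)^{m+1}$ maps from actions to actions. We need only two kinds:

1. Move the objective's weight to one constraint.
2. Move all the weight to the objective.

Restricting to these swaps shortens both the proof of the theorem and the proof that its hypothesis can be met.

### 1.3 Main Contributions and Organization

- We prove the main theorem, in its general form, in a few lines (Theorem 1).
- We achieve its hypothesis with a vector update whose analysis rests on one identity, and obtain better rates (Lemmas 1 and 2).
- We recover the guarantees for the original matrix algorithms from the same elementary tools (Lemma 3).

Section 2 covers earlier work, Section 3 states the results, and Section 4 compares the two proofs. The appendices contain all proofs. Apart from basic convexity, the only result they quote is Hoeffding's lemma.

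## 2 Related Work

### 2.1 Prior Work on Proxy Constraints

The game, the theorem, the reweighting of iterates and the shrinking step are due to Cotter et al. (2018) and the companion paper of Cotter, Jiang and Sridharan (2019). Theirs is the simplest earlier proof we know. Its optimality argument already uses the second kind of swap above, and we keep that idea. Cotter et al. (2019) reuse the matrix algorithm to study generalization.

Narasimhan, Cotter and Gupta (2019) avoid swap regret by using proxies in the ordinary Lagrangian. They handle nonlinear functions of rates, but their constrained rate is $\tilde O(T^{-1/4})$. Without proxies, Agarwal et al. (2018) obtain logarithmic dependence on $m$ from exponential weights on bounded multipliers.

### 2.2 Related Work in Regret Minimization

Our online learning tools are standard. They are exponential weights (Freund and Schapire, 1997; Cesa-Bianchi and Lugosi, 2006), projected gradient descent (Zinkevich, 2003), and the auxiliary sequence of Nemirovski et al. (2009). Lemma 3 follows the argument of Blum and Mansour (2007).

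Keeping a regret vector orthogonal to the current weights is the condition of Blackwell (1956). Up to a factor $\lambda_0$, our vector is the lifted payoff of Abernethy, Bartlett and Hazan (2011). Kwon (2026) extends such liftings to unbounded domains. The same skew-symmetric pattern appears in Dantzig's (1951) reduction of linear programs to games.

Our update can also be viewed as the scheme of Gordon, Greenwald and Marks (2008), applied to a family of swaps for which the required fixed point is the weight vector itself. Farina, Celli and Sandholm (2021) avoid stationary-distribution computations for a different family, in extensive-form games. Our contribution is to identify a family that both suffices for the proxy-Lagrangian theorem and makes the fixed point trivial.

## 3 Optimizing with Proxy Constraints

### 3.1 The Game and Its $m+1$ Swaps

Let $n=m+1$. Let $\Lambda\subset\mathbb R^n$ be the probability simplex, with vertices $e_0,\dots,e_m$. We index from zero, so our $\lambda_0$ is the $\lambda_1$ of the original paper. Write $g=(g_1,\dots,g_m)$, and assume throughout that $\tilde g_i\ge g_i$. The two players respectively minimize and maximize
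$$
\mathcal L_\theta(\theta,\lambda)=\lambda_0g_0(\theta)+\sum_{i=1}^m\lambda_i\tilde g_i(\theta),
\qquad
\mathcal L_\lambda(\theta,\lambda)=\sum_{i=1}^m\lambda_ig_i(\theta).
$$

Let $\mathcal M$ be the set of $n\times n$ matrices with columns in $\Lambda$. Let $M_0$ have every column equal to $e_0$. For $i\ge1$, let $M_i$ be the identity matrix with column $0$ replaced by $e_i$. These matrices lie in $\mathcal M$, and
$$
M_0\lambda=e_0,\qquad M_i\lambda=\lambda+\lambda_0(e_i-e_0).
$$
For $v\in\mathbb R^m$, define
$$
r(\lambda,v)=\Big(-\sum_{i=1}^m\lambda_iv_i,\ \ \lambda_0v_1,\ \dots,\ \lambda_0v_m\Big)\in\mathbb R^n .
$$
By substitution, this vector lists the gains from our swaps:
$$
\mathcal L_\lambda(\theta,M_i\lambda)-\mathcal L_\lambda(\theta,\lambda)=r_i(\lambda,g(\theta))\qquad(0\le i\le m). \tag{2}
$$

### 3.2 Proxy-Lagrangian Equilibrium

We state the theorem for random variables, with all expectations assumed finite. For sequences, draw $(\theta,\lambda)$ uniformly from the $T$ pairs $(\theta^{(t)},\lambda^{(t)})$. The variable $\bar\theta$ below then picks $\theta^{(t)}$ with probability proportional to $\lambda_0^{(t)}$.

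**Theorem 1.** *Let $(\theta,\lambda)$ be a random element of $\Theta\times\Lambda$ satisfying*
$$
\mathbb E\,\mathcal L_\theta(\theta,\lambda)-\inf_{\theta^*\in\Theta}\mathbb E\,\mathcal L_\theta(\theta^*,\lambda)\le\epsilon_\theta . \tag{3}
$$
*Assume either the swap regret bound*
$$
\max_{M\in\mathcal M}\mathbb E\,\mathcal L_\lambda(\theta,M\lambda)-\mathbb E\,\mathcal L_\lambda(\theta,\lambda)\le\epsilon_\lambda , \tag{4}
$$
*or just*
$$
\mathbb E\,r_i(\lambda,g(\theta))\le\epsilon_\lambda\qquad(0\le i\le m). \tag{5}
$$
*Put $\bar\lambda=\mathbb E\lambda$. When $\bar\lambda_0>0$, define the law of $\bar\theta$ by $\mathbb E f(\bar\theta)=\mathbb E[\lambda_0f(\theta)]/\bar\lambda_0$. Then*
$$
\mathbb E\,g_0(\bar\theta)\le\inf_{\theta^*:\ \forall i.\,\tilde g_i(\theta^*)\le0}g_0(\theta^*)+\frac{\epsilon_\theta+\epsilon_\lambda}{\bar\lambda_0},
\qquad
\max_{1\le i\le m}\mathbb E\,g_i(\bar\theta)\le\frac{\epsilon_\lambda}{\bar\lambda_0}. \tag{6}
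$$
*Moreover, suppose some $\theta'\in\Theta$ has $\tilde g_i(\theta')\le-\gamma<0$ for all $i$, and let $B\ge\sup g_0-\inf g_0$. Then, without assuming $\bar\lambda_0>0$,*
$$
\bar\lambda_0\ge\frac{\gamma-\epsilon_\theta-\epsilon_\lambda}{\gamma+B}. \tag{7}
$$

*Proof.* See Appendix A. ∎

With Equation 4 as the hypothesis, this is exactly the theorem of Cotter et al. (2018).

### 3.3 An Oracle-Based Algorithm

Equation 5 is easy to achieve because, directly from the definition of $r$,
$$
\langle\lambda,r(\lambda,v)\rangle=0
\qquad\text{and}\qquad
\|r(\lambda,v)\|_\infty\le\|v\|_\infty . \tag{8}
$$
A learner who plays $\lambda$ and receives the payoff vector $r(\lambda,g(\theta))$ therefore always earns zero. Its ordinary external regret is the largest coordinate of the average of $r$, which is what Equation 5 asks us to bound.

As in the original paper, let $\mathcal O_\rho$ be an oracle that minimizes $\mathcal L_\theta(\cdot,\lambda)$ to within an additive error $\rho$.

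> **Algorithm 1.** Let $\lambda^{(1)}$ be uniform. For $t=1,\dots,T$:
>
> 1. Set $\theta^{(t)}=\mathcal O_\rho\big(\mathcal L_\theta(\cdot,\lambda^{(t)})\big)$ and $v^{(t)}=g(\theta^{(t)})$.
> 2. Set $\lambda_i^{(t+1)}\propto\lambda_i^{(t)}\exp\big(\eta_\lambda\,r_i(\lambda^{(t)},v^{(t)})\big)$, normalized over $0\le i\le m$.

**Lemma 1.** *Suppose $\|v^{(t)}\|_\infty\le G$ for all $t$, and take $\eta_\lambda=\sqrt{2\ln n/(TG^2)}$. Then the iterates of Algorithm 1 satisfy Equations 3 and 5 with*
$$
\epsilon_\theta=\rho,\qquad\epsilon_\lambda=G\sqrt{\frac{2\ln n}{T}} .
$$

*Proof.* See Appendix B.2. ∎

The original bound is $\epsilon_\lambda=2G\sqrt{n\ln n/T}$, which is larger by a factor of $\sqrt{2n}$.

### 3.4 A Stochastic Gradient Algorithm

Now let $\Theta\subset\mathbb R^d$ be compact and convex with $0\in\Theta$, and let $g_0,\tilde g_1,\dots,\tilde g_m$ be convex. The true constraints remain arbitrary. Write $\Pi_\Theta$ for Euclidean projection, and $\mathbb E_t$ for expectation given the draws made before round $t$.

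> **Algorithm 2.** Let $\theta^{(1)}=0$ and let $\lambda^{(1)}$ be uniform. For $t=1,\dots,T$:
>
> 1. Draw $h^{(t)}$ such that $\mathbb E_th^{(t)}$ is a subgradient of $\mathcal L_\theta(\cdot,\lambda^{(t)})$ at $\theta^{(t)}$.
> 2. Draw $v^{(t)}$ such that $\mathbb E_tv^{(t)}=g(\theta^{(t)})$.
> 3. Set $\theta^{(t+1)}=\Pi_\Theta(\theta^{(t)}-\eta_\theta h^{(t)})$, and update $\lambda$ as in Algorithm 1.

**Lemma 2.** *Suppose $\|\theta\|_2\le D$ on $\Theta$, and that $\|h^{(t)}\|_2\le H$ and $\|v^{(t)}\|_\infty\le G$ almost surely. Take $\eta_\theta=D/(H\sqrt{2T})$ and $\eta_\lambda$ as in Lemma 1. Let $0<\delta<1$ and $\ell=\ln(2/\delta)$. With probability at least $1-\delta$, the iterates of Algorithm 2 satisfy Equations 3 and 5 with*
$$
\epsilon_\theta=7DH\sqrt{\frac{\ell}{T}},\qquad
\epsilon_\lambda=2G\sqrt{\frac{2(\ln n+\ell)}{T}} .
$$

*Proof.* See Appendix B.2. ∎

Both values are below the original ones, which are $2DH\sqrt{(1+16\ell)/T}$ and $2G\sqrt{2n\ln n\,(1+16\ell)/T}$.

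### 3.5 Recovering the Original Algorithms

Full swap regret is not needed to solve Equation 1. For completeness, we show that our tools also cover the original multiplier update.

That update starts from the matrix $M^{(1)}$ with all entries $1/n$. It plays a $\lambda^{(t)}\in\Lambda$ with $M^{(t)}\lambda^{(t)}=\lambda^{(t)}$, and sets
$$
M^{(t+1)}_{ij}\propto M^{(t)}_{ij}\exp\big(\eta_\lambda\lambda^{(t)}_j\Delta^{(t)}_i\big),
$$
normalizing each column. Here $\Delta^{(t)}$ equals $(0,g(\theta^{(t)}))$ in the oracle setting, and has that conditional mean in the stochastic setting.

**Lemma 3.** *Let $N=n\ln n$, suppose $\|\Delta^{(t)}\|_\infty\le G$, and use the matrix update with $\eta_\lambda=\sqrt{N/(TG^2)}$. Then Lemmas 1 and 2 hold with Equation 4 in place of Equation 5, with the same $\epsilon_\theta$, and with, respectively,*
$$
\epsilon_\lambda=\frac32G\sqrt{\frac NT}
\qquad\text{and}\qquad
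\epsilon_\lambda=2G\sqrt{\frac{2N(1+16\ell)}T}.
$$

*Proof.* See Appendix B.3. ∎

This implies Lemmas 4 and 5 of Cotter et al. (2018), for their algorithms and step sizes.

### 3.6 Shrinking the Solution

The original shrinking step applies unchanged and completes the end-to-end guarantee.

**Corollary 1.** *Suppose $T$ iterates satisfy the hypotheses of Theorem 1, including the margin condition, and $\epsilon_\theta+\epsilon_\lambda<\gamma$. Then one linear program yields a mixture of at most $m+1$ iterates that satisfies Equation 6, with $\bar\lambda_0$ bounded below by Equation 7.*

*Proof.* See Appendix A. ∎

For example, run Algorithm 1 with $\rho+\epsilon_\lambda\le\gamma/2$. Every expected constraint violation of the mixture is then at most $2(1+B/\gamma)\,G\sqrt{2\ln(m+1)/T}$.

## 4 Discussion

### 4.1 Where Is the Proof Simpler?

| Step | Cotter et al. (2018) | This paper |
|---|---|---|
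| Feasibility | Maximize over $\mathcal M$ column by column, bound the realized payoff by $m$ of the resulting maxima, and cancel | Read off coordinates $1,\dots,m$ of Equation 5 |
| Optimality and margin | Their Theorem 4, followed by their Lemma 7 | The same idea, as one inequality |
| Achieving the hypothesis | General mirror descent, Pinsker's inequality, mixed matrix norms and their duals, and a reduction through stationary distributions | $\langle\lambda,r\rangle=0$ and the exponential weights bound |

The original proof of the equilibrium theorem was already elementary, so the largest saving is in the last row. That saving depends on the first row: a feasibility argument that maximizes over all of $\mathcal M$ calls for an algorithm that competes with all of $\mathcal M$.

### 4.2 Is Anything Lost?

No guarantee for the constrained problem is lost. Theorem 1 has the original conclusions and constants, and it assumes neither convexity nor continuity. We do not claim that Algorithms 1 and 2 have small swap regret. If that property is wanted for its own sake, Lemma 3 supplies it.

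## 5 Conclusions and Open Questions

The proxy-Lagrangian guarantee rests on $m+1$ linear inequalities, and one copy of exponential weights enforces them all. Section 7.7 of Cotter et al. (2018) asks whether the $\sqrt{m\log m}$ dependence can be improved for feasibility or for optimality. Lemmas 1 and 2 improve it for both, with no additional assumptions.

We have not run experiments. The vector update takes $O(m)$ time and memory per round, and it remains to be seen how it compares in practice with the matrix update.

## References

J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011. arXiv:1011.1936.

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6, 1956.

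A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Cotter, H. Jiang, S. Wang, T. Narayan, M. Gupta, S. You, and K. Sridharan. Optimization with non-differentiable constraints with applications to fairness, recall, churn, and other goals. arXiv:1809.04198, 2018.

A. Cotter, M. Gupta, H. Jiang, N. Srebro, K. Sridharan, S. Wang, B. Woodworth, and S. You. Training well-generalizing classifiers for fairness metrics and other data-dependent constraints. *ICML*, 2019. arXiv:1807.00028.

A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019. arXiv:1804.06500.

G. B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In *Activity Analysis of Production and Allocation*, Wiley, 1951.

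G. Farina, A. Celli, and T. Sandholm. Efficient decentralized learning dynamics for extensive-form coarse correlated equilibrium: No expensive computation of stationary distributions required. arXiv:2109.08138, 2021.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.

G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. *ICML*, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. arXiv:2612.35471, 2026.

H. Narasimhan, A. Cotter, and M. Gupta. Optimizing generalized rate metrics through game equilibrium. arXiv:1909.02939, 2019.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19, 2009.

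M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proofs of Optimality, Feasibility and Sparsity

**Proof of Theorem 1.** By Equation 2, Equation 4 implies Equation 5.

**Feasibility:** For $i\ge1$, Equation 5 reads $\mathbb E[\lambda_0g_i(\theta)]\le\epsilon_\lambda$. Divide by $\bar\lambda_0$.

**Optimality and margin:** Since $\tilde g_i\ge g_i$, we have $\lambda_0g_0(\theta)\le\mathcal L_\theta(\theta,\lambda)+r_0(\lambda,g(\theta))$. Take expectations and apply Equations 3 and 5. For any $\theta^*$ and $c\ge0$ with $\tilde g_i(\theta^*)\le-c$ for all $i$, this gives
$$
\mathbb E\big[\lambda_0\big(g_0(\theta)-g_0(\theta^*)\big)\big]+(1-\bar\lambda_0)\,c\ \le\ \epsilon_\theta+\epsilon_\lambda .
$$
With $c=0$, dividing by $\bar\lambda_0$ gives optimality. With $(\theta^*,c)=(\theta',\gamma)$, the expectation is at least $-\bar\lambda_0B$, which gives Equation 7. ∎

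**Proof of Corollary 1.** This is the argument of Cotter et al. (2018). Equation 7 gives $\bar\lambda_0>0$. Over probability vectors $p\in\mathbb R^T$, minimize $\sum_tp_tg_0(\theta^{(t)})$ subject to $\sum_tp_tg_i(\theta^{(t)})\le\epsilon_\lambda/\bar\lambda_0$ for $1\le i\le m$.

The weights defining $\bar\theta$ are feasible, so an optimal vertex exists and satisfies Equation 6. A vertex has $T$ linearly independent tight constraints, and all but at most $m+1$ of them have the form $p_t=0$. ∎

## Appendix B. Proofs of Convergence Rates

### B.1 One-Player Bounds

Hoeffding's lemma (Hoeffding, 1963) states that if $|X|\le b$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2b^2/2}$ for every real $s$. The next three bounds are classical. The oracle setting uses only the first.

**Lemma 4 (Exponential Weights).** *Let $x^{(1)},\dots,x^{(T)}\in\mathbb R^n$ and $\eta>0$. Define $p^{(t)}\in\Lambda$ by $p_i^{(t)}\propto\exp(\eta\sum_{s<t}x_i^{(s)})$. Then for every $i$,*
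$$
\sum_t\big(x_i^{(t)}-\langle p^{(t)},x^{(t)}\rangle\big)\le\frac{\ln n}\eta+\frac\eta2\sum_t\|x^{(t)}\|_\infty^2 .
$$

*Proof.* Let $Z_t=\sum_j\exp(\eta\sum_{s\le t}x_j^{(s)})$. By Hoeffding's lemma,
$$
\ln\frac{Z_t}{Z_{t-1}}=\ln\sum_jp_j^{(t)}e^{\eta x_j^{(t)}}\le\eta\langle p^{(t)},x^{(t)}\rangle+\frac{\eta^2}2\|x^{(t)}\|_\infty^2 .
$$
Sum over $t$, and use $Z_0=n$ and $\ln Z_T\ge\eta\sum_tx_i^{(t)}$. ∎

**Lemma 5 (Gradient Descent).** *Let $\Theta$ and $D$ be as in Lemma 2, and let $\eta>0$. Given vectors $x^{(t)}$, set $u^{(1)}=0$ and $u^{(t+1)}=\Pi_\Theta(u^{(t)}-\eta x^{(t)})$. Then for every $u\in\Theta$,*
$$
\sum_t\langle x^{(t)},u^{(t)}-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\|x^{(t)}\|_2^2 .
$$

*Proof.* Expand the right side of $\|u^{(t+1)}-u\|_2^2\le\|u^{(t)}-u-\eta x^{(t)}\|_2^2$ and sum over $t$. ∎

**Lemma 6 (Hoeffding–Azuma).** *Suppose $X_t$ is determined by the draws through round $t$, and $|X_t|\le b$. Then for $a>0$, with probability at least $1-e^{-a}$, we have $\sum_t(\mathbb E_tX_t-X_t)\le b\sqrt{2Ta}$.*

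*Proof.* Call the sum $Y$. Applying Hoeffding's lemma conditionally in each round gives $\mathbb Ee^{sY}\le e^{Ts^2b^2/2}$. Use Markov's inequality with $s=\sqrt{2a/(Tb^2)}$. ∎

### B.2 Two-Player Bounds

**Proof of Lemma 1.** Averaging the oracle guarantee over $t$ gives Equation 3 with $\epsilon_\theta=\rho$. Apply Lemma 4 to $x^{(t)}=r(\lambda^{(t)},v^{(t)})$, for which $p^{(t)}=\lambda^{(t)}$. By Equation 8, for every $i$,
$$
\sum_tr_i(\lambda^{(t)},v^{(t)})\le\frac{\ln n}{\eta_\lambda}+\frac{\eta_\lambda TG^2}2=G\sqrt{2T\ln n}. \tag{9}
$$
Divide by $T$. ∎

**Proof of Lemma 2.** We show that each player's bound fails with probability at most $\delta/2=e^{-\ell}$.

**The $\lambda$-player:** Equation 9 holds on every sample path. Since $r$ is linear in $v$, we have $\mathbb E_t\,r(\lambda^{(t)},v^{(t)})=r(\lambda^{(t)},g(\theta^{(t)}))$. Apply Lemma 6 to each of the $n$ coordinates, with $b=G$ and $a=\ln n+\ell$. Outside an event of probability $\delta/2$, for every $i$,
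$$
\sum_tr_i(\lambda^{(t)},g(\theta^{(t)}))\le G\sqrt{2T\ln n}+G\sqrt{2T(\ln n+\ell)}\le T\epsilon_\lambda .
$$

**The $\theta$-player:** The best comparator in Equation 3 depends on the random multipliers, so we bound all comparators at once. Put $\xi^{(t)}=\mathbb E_th^{(t)}-h^{(t)}$, so that $\|\xi^{(t)}\|_2\le2H$. Let $u^{(t)}$ be the sequence of Lemma 5 driven by $\xi^{(t)}$ with step size $\eta_\theta$. By convexity, for every $\theta^*\in\Theta$,
$$
\begin{aligned}
\sum_t\big(\mathcal L_\theta(\theta^{(t)},\lambda^{(t)})-\mathcal L_\theta(\theta^*,\lambda^{(t)})\big)
\le{}&\sum_t\langle h^{(t)},\theta^{(t)}-\theta^*\rangle+\sum_t\langle\xi^{(t)},u^{(t)}-\theta^*\rangle\\
&+\sum_t\langle\xi^{(t)},\theta^{(t)}-u^{(t)}\rangle .
\end{aligned}
$$
By Lemma 5 and $\ell\ge\ln2$, the first two sums total at most
$$
\frac{D^2}{\eta_\theta}+\frac52\eta_\theta TH^2=\frac9{2\sqrt2}DH\sqrt T\le4DH\sqrt{T\ell}.
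$$
The third sum does not involve $\theta^*$, and both $\theta^{(t)}$ and $u^{(t)}$ are determined before round $t$. Apply Lemma 6 with $X_t=\langle h^{(t)},\theta^{(t)}-u^{(t)}\rangle$, $b=2DH$ and $a=\ell$. Outside an event of probability $\delta/2$, the third sum is at most $2DH\sqrt{2T\ell}\le3DH\sqrt{T\ell}$. ∎

### B.3 Bounds for the Matrix Update

**Proof of Lemma 3.** The bounds on $\epsilon_\theta$ above did not use the form of the $\lambda$-update, so they still hold.

The maximum in Equation 4 is attained at one of the $n^n=e^N$ matrices whose columns are vertices of $\Lambda$. Fix such an $M$. Apply Lemma 4 to column $j$ of $M^{(t)}$, with payoffs $\lambda_j^{(t)}\Delta^{(t)}$ and with column $j$ of $M$ as the comparator. Sum over $j$, using $M^{(t)}\lambda^{(t)}=\lambda^{(t)}$ and $\sum_j(\lambda_j^{(t)})^2\le1$:
$$
\sum_t\langle\Delta^{(t)},M\lambda^{(t)}-\lambda^{(t)}\rangle\le\frac N{\eta_\lambda}+\frac{\eta_\lambda TG^2}2=\frac32G\sqrt{TN}.
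$$
This is the oracle claim.

In the stochastic setting, apply Lemma 6 to these summands for each of the $e^N$ matrices, with $b=2G$ and $a=N+\ell$. Outside an event of probability $\delta/2$, the left side of Equation 4 is at most
$$
\frac G{\sqrt T}\Big(\frac32\sqrt N+\sqrt{8(N+\ell)}\Big)\le G\sqrt{\frac{21N+16\ell}T}\le2G\sqrt{\frac{2N(1+16\ell)}T}.
$$
The first inequality uses $\sqrt x+\sqrt y\le\sqrt{2x+2y}$, and the second uses $N\ge1$ and $\ell\ge1/2$. ∎
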